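# Tight Hardness of Indicator Node Placement in Colored Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent moving through a colored graph becomes easier to locate when indicator nodes are inserted into suitable edges. Chilenski et al. proved that it is NP-complete to decide whether indicator nodes of one color, placed on a prescribed set of edges, can make a graph partly *a posteriori* observable. This paper strengthens that theorem to a gap of optimal exponent. For every $\varepsilon>0$, it is NP-hard to distinguish $N$-node graphs that one indicator color can make fully observable from graphs that $N^{1-\varepsilon}$ indicator colors cannot make even partly *a posteriori* observable. The same gap holds for trackability. Both results apply to strongly connected graphs with two colors and out-degree at most two. Making a graph semi-unifilar takes polynomial time, so the complexity of indicator placement is now determined for all five observability classes. We also show that the gap for observability disappears when every edge may be modified, although the exact problem remains NP-complete.

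## 1. Introduction

Suppose that a monitor knows a directed graph and the colors of its nodes, but sees only the colors along the walk of a moving agent. Different walks can look alike, so the monitor may be unable to locate the agent. A designer can help by subdividing edges with *indicator nodes*, whose only purpose is to emit an extra color.

Chilenski, Cybenko, Dekine, Kumar, and Raz [1] organized five observability classes around three pathologies and proved that choosing indicator nodes is NP-complete for one of these classes. They left the other classes open. They also noted that the problem becomes trivial if each edge may receive its own indicator color, or its own number of indicator nodes.

We show that this trivial solution is essentially the best that an efficient algorithm can guarantee. Even when one indicator color is known to remove every pathology, it is NP-hard to remove just the separated cycles using $N^{1-\varepsilon}$ colors.

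Section 2 gives definitions and reviews earlier results. Section 3 states the main theorem. Section 4 shows where the hardness ends, and Section 5 concludes. The main theorem is proved in the Appendix.

## 2. Background and Previous Work

### 2.1 Definitions: Colored Graphs, Cycles, and Insertions

A *colored graph* $G=(V,E,L,\Phi)$ is a directed graph with a map $L:V\to\Phi$. We write $N=|V|$. A *cycle* is a periodic walk $\pi:\mathbb Z\to V$. Two cycles have the *same coloring* if $L(\pi_1(t))=L(\pi_2(t))$ for all $t$. They are *separated* if $\pi_1(t)\ne\pi_2(t)$ for all $t$, and *intersecting* if they agree at some times but not all.

An *insertion* on $F\subseteq E$ assigns to each $e\in F$ a finite, possibly empty string $w(e)$ of colors, old or new. The graph $G_w$ is obtained by subdividing each $e\in F$ with new nodes whose colors spell $w(e)$. The *types* of $w$ are the distinct nonempty strings it uses. Single indicator nodes drawn from $k$ colors give at most $k$ types. So do runs of up to $k$ indicator nodes of one color.

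For a color $\iota$, an *$\iota$-insertion* is one in which every $w(e)$ is empty or equal to $\iota$. This is the modification studied in [1].

### 2.2 Observability Classes

We take the characterizations in [1], which build on [2], [3], as definitions. A colored graph is:

- *semi-unifilar* if no node has two out-neighbors of the same color;
- *trackable* if it has no intersecting cycles with the same coloring;
- *partly a posteriori observable* if it has no separated cycles with the same coloring;
- *partly observable* if the auxiliary graph $\tilde G^2$ is acyclic;
- *observable* if it is both semi-unifilar and partly *a posteriori* observable.

The nodes of $\tilde G^2$ are the ordered pairs of distinct nodes of $G$. It has an edge from $(v_1,v_2)$ to $(v_1',v_2')$ when $v_1'$ and $v_2'$ have the same color and each is an out-neighbor of $v_1$ or $v_2$.

All five properties can be tested in polynomial time. Observable graphs have all five, and partly observable graphs are partly *a posteriori* observable [1]–[3].

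### 2.3 Known Hardness Results

The closest result is Theorem 1 of [1]: deciding whether an $\iota$-insertion on $F$ can make $G$ partly *a posteriori* observable is NP-complete, whether $\iota$ is old or new. Its proof adapts a reduction of Jungers and Blondel [2]. They proved NP-completeness for coloring the edges of an uncolored graph with two colors to make it partly observable, and for coloring its nodes with three colors to make it observable. Minimizing an observation alphabet is also NP-hard in fault diagnosis [4] and in combinatorial filtering [5].

Ordinary graph coloring gives a useful comparison. It is NP-hard to distinguish chromatic number at most $N^{\varepsilon}$ from at least $N^{1-\varepsilon}$ [6], and a recent preprint shows that coloring a 3-colorable graph with any constant number of colors is NP-hard [7]. But a graph of constant chromatic number can be colored efficiently with $O(N^{1-\gamma})$ colors, for some $\gamma>0$ depending on that constant [8]. The gap proved here, a constant against $N^{1-\varepsilon}$ for every $\varepsilon$, therefore has no counterpart for chromatic number unless P = NP.

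### 2.4 Label Cover and Dispersers

The main proof uses two published results. A *label cover* instance has a set of variables, an alphabet $\Sigma$, and a collection of constraints. Each constraint lists the allowed pairs of values for two distinct variables. The *value* of the instance is the largest fraction of constraints satisfied by one assignment.

**Fact 1** (Dinur and Steurer [9, Corollary 1.4 of the arXiv version], building on [10]). *For every constant $c>0$, given a label cover instance of size $n$ with $|\Sigma|\le n$, it is NP-hard to decide whether its value is $1$ or at most $(\log n)^{-c}$.*

**Fact 2** (zero-error two-source dispersers; Gabizon and Shaltiel [11], building on [12]). *For every $0<\delta<1$ there is $0<\eta\le1$ with the following property. For all large $b$, there is a function*

$$\{0,1\}^b\times\{0,1\}^b\to\{0,1\}^{\lfloor\eta b\rfloor},$$

*computable in time polynomial in $b$, that takes every value in its codomain on $Y\times Y'$ whenever $|Y|,|Y'|\ge2^{\delta b}$.*

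Several standard ideas also enter. Reading label cover as a monotone condition on lists of values comes from work on minimum monotone satisfying assignment [13], [14]. Labeling a cube by one coordinate is the long code [15], and relating $2^r$ colors to $r$ assignments follows the covering viewpoint of [16]. Hashing onto a few coordinates is familiar from constructions of universal sets [17]. Synchronizing color patterns appear in the reductions of [1], [2].

## 3. Indicator Node Placement Is NP-Hard to Approximate

For an observability class $\mathcal P$, we study the following problem.

> *Indicator Type Minimization Problem*: Given a colored graph $G$ and a set $F\subseteq E$, find an insertion $w$ on $F$ with as few types as possible such that $G_w\in\mathcal P$.

**Theorem 1.** *Fix $0<\varepsilon<1$ and an indicator color $\iota$, old or new. For strongly connected graphs with two colors and out-degree at most two, each of the following pairs of cases is NP-hard to distinguish under deterministic polynomial-time reductions.*

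*(a) Observability.*

- *Yes: some $\iota$-insertion on $F$ makes $G$ observable.*
- *No: no insertion on $F$ with at most $N^{1-\varepsilon}$ types makes $G$ partly a posteriori observable.*

*(b) Trackability.*

- *Yes: some $\iota$-insertion on $F$ makes $G$ both trackable and partly a posteriori observable.*
- *No: every insertion on $F$ with at most $N^{1-\varepsilon}$ types leaves $G$ with neither property.*

The inclusions and polynomial-time tests of Section 2.2 give the following consequence.

**Corollary 2.** *Let $\mathcal P$ be the class of observable, partly observable, partly a posteriori observable, or trackable graphs. Deciding whether an $\iota$-insertion on $F$ can put $G$ in $\mathcal P$ is NP-complete. Unless P = NP, no polynomial-time algorithm always finds a solution with at most $N^{1-\varepsilon}$ types, even when promised that an $\iota$-insertion suffices.*

The NP-completeness statement for partly *a posteriori* observable graphs is Theorem 1 of [1].

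The Appendix contains the proof. Its main difficulty is memory. Two agents that emit the same colors can test whether two edges of $F$ received the same indicator, and we want them to carry out a long, prescribed series of such tests. While they cross the two edges, however, the identity of those edges is all that they remember. We therefore use a disperser to encode their place in the series in the pair of edges itself. A product construction keeps the number of nodes close to the number of types required.

## 4. Limits of the Hardness Result

### 4.1 Private Colors: The Exponent Is Optimal

The next statement makes the trivial solution of [1] precise for an arbitrary $F$.

**Proposition 3.** *Let $w^*$ give each edge of $F$ one indicator node with a private new color. If any insertion on $F$ puts $G$ in one of the five classes, then $w^*$ puts $G$ in that class.*

*Proof.* We show that each obstruction in $G_{w^*}$ occurs in every $G_w$. Distinct nodes of $G_{w^*}$ with the same color are original nodes. Hence same-colored out-neighbors, separated cycles with the same coloring, and cycles of the auxiliary graph involve only original nodes and edges outside $F$. All of these survive in $G_w$.

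Two intersecting cycles with the same coloring in $G_{w^*}$ cross the same edges of $F$ at the same times. Replacing $w^*$ by $w$ keeps them in step, so they remain intersecting cycles with the same coloring. ∎

The graphs in Theorem 1 have $|F|\le2N$. Both problems would therefore be in P if $N^{1-\varepsilon}$ were replaced by $2N$.

### 4.2 The Remaining Class: Semi-Unifilar

**Proposition 4.** *Given $G$, $F$, and a palette $\Psi$, one can decide in polynomial time whether indicator nodes with colors in $\Psi$ can make $G$ semi-unifilar. The minimum number of types can also be found in polynomial time.*

*Proof.* Inserted nodes have out-degree one, so only the first color seen along each original edge matters. For an edge $(u,v)$, this color can be any member of $\{L(v)\}\cup\Psi$ if the edge is in $F$, and must be $L(v)$ otherwise. The edges leaving $u$ need distinct first colors. This is a separate bipartite matching problem for each $u$.

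Replacing each type by its own new single color preserves semi-unifilarity. To minimize the number of types, it thus suffices to try palettes of $0,1,\dots,|F|$ new colors. ∎

### 4.3 Allowing Indicator Nodes on Every Edge

As in [1], Theorem 1 restricts insertions to a set $F$. This restriction is necessary for the gap in part (a), but not for NP-completeness.

**Theorem 5.** *Let $F=E$, and allow at most one indicator node per edge.*

*(a) For every fixed palette of $k\ge1$ new colors, deciding whether $G$ can be made observable is NP-complete.*

*(b) Suppose that $G$ can be made observable with a given total of $q\ge2$ colors, old and new. Then an insertion that makes $G$ observable using $O(q^{13}\log^2N)$ new colors can be found in expected polynomial time.*

*Proof.* (a) Membership in NP follows from Section 2.2. For hardness, take the instances $(G,F_0)$ built for Theorem 1(a), with $N^{1-\varepsilon}\ge k$. In these graphs, the tail of each edge of $F_0$ has out-degree one (Appendix, Step 5). Add $k+1$ sinks that share a color belonging neither to $G$ nor to the palette. Join every original node that is not the tail of an edge of $F_0$ to all of these sinks.

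At each such node, semi-unifilarity forces all $k$ palette colors onto the edges to the sinks. No other edge leaving that node can then receive an indicator. Thus any solution restricts to a solution for $(G,F_0)$. Conversely, a solution for $(G,F_0)$ extends by putting the $k$ palette colors on $k$ of the new edges at each such node. The new edges lie on no cycle.

(b) Assume $N\ge2$. The hypothesis implies two conditions:

1. Every out-degree in $G$ is at most $q$.
2. For each $\ell$, at most $q^{2\ell+1}$ nodes of $G$ lie on closed walks of positive length at most $\ell$.

The first follows from semi-unifilarity. For the second, each such node starts a closed walk of length at most $2\ell$ in the observable graph. The color string of this walk determines the node, since an observable graph has no two distinct cycles with the same coloring.

Put $J=\lceil2\log_2N\rceil$ and $M=12J^2q^{12}$. Choose $\phi:V\to\{1,\dots,M\}$ uniformly at random. On the $i$th edge $(u,v)$ leaving each node $u$, insert a node with the new color $(i,\phi(v))$. The result is semi-unifilar and uses at most $qM$ new colors. If it is not observable, then $G$ has separated cycles $\pi_1,\pi_2$ with $\phi(\pi_1(t))=\phi(\pi_2(t))$ for all $t$.

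For $t=0,1,\dots$, record the pair $(\pi_1(t),\pi_2(t))$ whenever it contains a node not seen before, keeping at most $J$ records. We count the possible lists of $j$ records.

- Every record after the first consists of out-neighbors of nodes in earlier records, so it has at most $(2Jq)^2$ possibilities.
- If $j=J$, the first record has at most $N^2\le q^{10j}$ possibilities.
- If $j<J$, the two cycles contain at most $2j$ nodes. By condition 2, the first record has at most $q^{2(4j+1)}\le q^{10j}$ possibilities.

There are thus at most $(M/3)^j$ possible lists. Each pair in a list consists of distinct nodes, at least one of them new, so $\phi$ agrees on all $j$ pairs with probability $M^{-j}$. The failure probability is at most $\sum_{j\ge1}3^{-j}=1/2$. Test the result and repeat if necessary. ∎

Conditions 1 and 2 can be checked in polynomial time. With $q=3$ and $F=E$, they hold in the Yes case of Theorem 1(a) and fail in every sufficiently large No case. That gap problem is therefore in P when $F=E$.

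## 5. Conclusions and Future Work

Indicator node placement is solvable exactly in polynomial time for semi-unifilar graphs. For each of the other four classes, it is NP-hard to find a solution with $N^{1-\varepsilon}$ types even when one type suffices, and this exponent is optimal.

The case $F=E$ deserves further study. We do not know whether the dependence on $N$ in Theorem 5(b) can be removed, or how well the problem can be approximated when the promise is only partial observability. Our results also do not settle the question in [2] about edge-coloring an uncolored graph to make it observable.

## Appendix: Proof of Theorem 1

We reduce from Fact 1 with $c=5$. Let the label cover instance have size $n$, so that it has at most $n$ variables, at most $n$ constraints, and at most $n$ alphabet symbols. Instances that are small, or that contain a constraint with no allowed pair, can be decided directly, so we exclude them. Implicit constants may depend on $\varepsilon$.

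Steps 1–3 turn the instance into a labeling problem with a large gap. Steps 4 and 5 realize that problem in a colored graph. Steps 6–8 verify the reduction.

### Step 1: A network of tests

Build an acyclic directed multigraph $D$ with a source $\mathsf s$ and a sink $\mathsf t$. We call its vertices *junctions* and its edges *arcs*.

For each constraint, on variables $x$ and $x'$, add a chain from $\mathsf s$ to $\mathsf t$ with one link for each allowed pair $(a,a')$. The link consists of two parallel arcs, tagged $(x,a)$ and $(x',a')$. Different chains share only $\mathsf s$ and $\mathsf t$. There are at most $2n^3$ arcs. Write $(x_m,a_m)$ for the tag of arc $m$.

Set $\delta=\varepsilon/4$ and take $\eta$ from Fact 2. Let $B$ and $b$ be the least powers of two satisfying

$$B\ge12/\varepsilon,\qquad \lfloor\eta b\rfloor\ge\log_2(2n^3).$$

Thus $B$ is constant, $b=\Theta(\log n)$, and $2^b\ge n$. Put

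$$r=Bb,\qquad K=\lceil2^{\delta b}\rceil,\qquad k_0=\left(\frac{2^b}{2bK}\right)^{B}.$$

Compose the function of Fact 2 with a surjection onto the arcs of $D$, and call the result $\mu$. Order $\{0,1\}^b$ lexicographically.

**Property (D).** *If $Y,Y'\subseteq\{0,1\}^b$ are disjoint and each has at least $2K$ elements, then for every arc $m$ there are $y_0<y_1$, one from each set, with $\mu(y_0,y_1)=m$.*

Indeed, scan $\{0,1\}^b$ in increasing order until $K$ elements of one set have appeared. At least $K$ elements of the other set come later. Apply Fact 2 to these two subsets.

Next, identify $\Sigma$ with a subset of the field $\mathbb F_{2^b}$. For $\alpha,\alpha'\in\mathbb F_{2^b}$, map $a\in\Sigma$ to the first $\log_2r$ bits of $\alpha a+\alpha'$, viewed as an element of $\{1,\dots,r\}$. This gives a pairwise independent family $\mathcal H$ of $2^{2b}$ maps.

**Property (H).** *If $T\subseteq\Sigma$ and $|T|>r^2$, then some $h\in\mathcal H$ maps $T$ onto $\{1,\dots,r\}$.*

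For a random $h$, the number of elements of $T$ mapped to a given position has mean $|T|/r$ and variance at most $|T|/r$. By Chebyshev's inequality it is zero with probability at most $r/|T|$. A union bound over the $r$ positions proves (H).

### Step 2: Sites, tickets, and probes

A *site* is a triple $(x,h,f)$, where $x$ is a variable, $h\in\mathcal H$, and $f\in\{0,1\}^r$. Divide $f$ into $B$ consecutive blocks of $b$ bits, and write $f[j]$ for its $j$th bit. If $y\in\{0,1\}^b$ is placed in the block containing position $j$, write $y[j]$ for its bit at that position.

A *ticket* is a tuple $\tau=(x,h,i,y_0,y_1)$, with $1\le i\le B$ and $y_0<y_1$ in $\{0,1\}^b$, such that the arc $m=\mu(y_0,y_1)$ satisfies:

- $x_m=x$;
- the position $j=h(a_m)$ lies in block $i$;
- $y_0[j]\ne y_1[j]$.

We write $m(\tau)$ for this arc. A *filling* of $\tau$ is a bit string $u=p\,g_0\,g_1$ with $|p|=(i-1)b$ and $|g_0|=|g_1|=(B-i)b$. A ticket and a filling determine two distinct sites

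$$\xi_d(\tau,u)=(x,h,\;p\,y_d\,g_d),\qquad d\in\{0,1\}.$$

We call this pair a *probe* of the arc $m(\tau)$, and call $d$ the *side*.

**Property (U).** *The unordered pair of sites in a probe determines its ticket, its filling, and the side of each site.*

This holds because $i$ is the first block in which the two strings differ, and side $0$ has the smaller value in that block.

Every arc $m$ has a probe. To see this, choose any $h$, split $\{0,1\}^b$ according to the bit at position $h(a_m)$, and apply (D). Each half has size $2^{b-1}\ge2K$.

### Step 3: The labeling gap

Given a labeling of the sites, call an arc *open* if the two sites of at least one of its probes have equal labels. Otherwise call it *closed*. An *open path* is a path of open arcs from $\mathsf s$ to $\mathsf t$.

**Lemma 6.** *If the label cover instance has value $1$, then some labeling by $\{0,1\}$ has no open path. If its value is at most $(\log n)^{-5}$, then every labeling with fewer than $k_0$ labels has an open path.*

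*Proof.* Given a satisfying assignment $\sigma$, label $(x,h,f)$ by $f[h(\sigma(x))]$. By the definition of a ticket, every arc tagged $(x,\sigma(x))$ is closed. Each chain therefore has a link with both arcs closed, and there is no open path.

Now let the value be at most $(\log n)^{-5}$, and consider any labeling with no open path. Define

$$\Lambda(x)=\{a_m: m\text{ is closed and }x_m=x\}.$$

Each chain has a link with both arcs closed. So each constraint, on variables $x$ and $x'$, has an allowed pair in $\Lambda(x)\times\Lambda(x')$. If all lists had size at most $r^2$, independent uniform choices from the nonempty lists would satisfy each constraint with probability at least $r^{-4}>(\log n)^{-5}$. This is impossible, so $|\Lambda(x)|>r^2$ for some $x$.

By (H), fix $h$ mapping $\Lambda(x)$ onto all $r$ positions. For each position $j$, choose a closed arc $m_j$ with $x_{m_j}=x$ and $h(a_{m_j})=j$.

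Fix a label, and let $I$ be the set of $f$ for which $(x,h,f)$ has that label. Fix also a string $p$ of $i-1$ blocks, and let $Y$ be the set of values of block $i$ among members of $I$ beginning with $p$. We claim that $|Y|\le2bK$.

Let $j$ be a position in block $i$. Suppose that each bit value occurs at position $j$ in at least $2K$ members of $Y$. By (D), there are $y_0<y_1$ in $Y$ with $y_0[j]\ne y_1[j]$ and $\mu(y_0,y_1)=m_j$. Then $(x,h,i,y_0,y_1)$ is a ticket. Members $p\,y_0\,g_0$ and $p\,y_1\,g_1$ of $I$ give a probe of $m_j$ with equal labels, although $m_j$ is closed. This is a contradiction.

So at each of the $b$ positions, some bit value occurs in fewer than $2K$ members of $Y$. Removing these members for every position leaves at most one string. Hence $|Y|\le b(2K-1)+1\le2bK$, as claimed.

Applying the claim block by block gives $|I|\le(2bK)^B$. The $2^r$ sites $(x,h,f)$ therefore carry at least $k_0$ labels. ∎

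### Step 4: An automaton that performs the tests

We build two directed graphs $A_a$ and $A_b$ with letters on their edges, one for each part of the theorem. We call their vertices *states* and their edges *transitions*.

For a filling $u=p\,g_0\,g_1$, let $u^{(d)}$ be $u$ with every bit of $g_{1-d}$ replaced by $*$. For fixed $\tau$ and $d$, the string $u^{(d)}$ and the site $\xi_d(\tau,u)$ determine each other. A bit $\beta$ *matches* the symbols $\beta$ and $*$.

The states are:

- *junction states* $(z,d)$, for each junction $z$ and side $d$;
- $\xi^-$ and $\xi^+$, for each site $\xi$ that occurs in a probe;
- $(\tau,d,\rho)^-$ and $(\tau,d,\rho)^+$, for each ticket $\tau$, side $d$, and string $\rho$ that is a prefix of $u^{(d)}$ for some filling $u$ of $\tau$. This includes the empty prefix $\varnothing$.

Each ticket $\tau$ has four private letters $\tau^1,\dots,\tau^4$. If $m(\tau)$ goes from $z$ to $z'$, include the following transitions for both sides $d$ and all fillings $u$, whenever the states exist:

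| From | Letter | To |
|---|---|---|
| $(z,d)$ | $\tau^1$ | $(\tau,d,\varnothing)^-$ |
| $(\tau,d,\rho)^-$ | each bit matching the symbol $\gamma$ | $(\tau,d,\rho\gamma)^-$ |
| $(\tau,d,u^{(d)})^-$ | $\tau^2$ | $\xi_d(\tau,u)^-$ |
| $\xi^-$ | $\#$ | $\xi^+$ |
| $\xi_d(\tau,u)^+$ | $\tau^3$ | $(\tau,d,u^{(d)})^+$ |
| $(\tau,d,\rho\gamma)^+$ | each bit matching the symbol $\gamma$ | $(\tau,d,\rho)^+$ |
| $(\tau,d,\varnothing)^+$ | $\tau^4$ | $(z',d)$ |

A transition listed more than once is included only once. In particular, each site has a single $\#$ transition, shared by all tickets.

Finally, add four *return transitions*. For each $d$, the transition $(\mathsf t,d)\to(\mathsf s,d)$ has the letter $\mathsf R$. The transition $(\mathsf t,d)\to(\mathsf s,1-d)$ has a private letter $\mathsf R_d$ in $A_a$, and the letter $\mathsf R$ in $A_b$. This is the only difference between the two automata.

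The automaton $A_a$ is deterministic: a state and a letter determine at most one transition. In the second row, $\tau$, $d$, and $|\rho|$ determine whether the next symbol is $*$. In the fifth row, the site and $\tau$ determine $d$, since $y_0\ne y_1$, and hence also $u^{(d)}$. The other rows are immediate. Likewise, $A_b$ is deterministic except at its return transitions.

A *leg* is a walk from one junction state to the next that is not a return transition. Every infinite walk visits junction states, since the other states induce an acyclic graph. By the table, each leg spells a word

$$\tau^1\;u\;\tau^2\;\#\;\tilde\tau^3\;\operatorname{rev}(\tilde u)\;\tilde\tau^4, \tag{1}$$

where $u$ and $\tilde u$ are fillings of $\tau$ and $\tilde\tau$, and $\operatorname{rev}$ denotes reversal. The leg starts at the tail of $m(\tau)$ on some side $d$ and ends at the head of $m(\tilde\tau)$ on some side $\tilde d$. It passes through the site

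$$\xi_d(\tau,u)=\xi_{\tilde d}(\tilde\tau,\tilde u). \tag{2}$$

A single leg may change tickets at its site. Two legs that start apart and spell the same word cannot.

**Lemma 7.**

*(i) For every probe of an arc from $z$ to $z'$, there are legs from $(z,d)$ to $(z',d)$, for $d=0,1$, that pass through its two sites, spell the same word, and are in different states at every step.*

*(ii) If two legs spell the same word and start in different states, then for some arc $m$ they start at the two states of its tail, pass through the two sites of one of its probes, and end at the two states of its head.*

*Proof.* For (i), take $(\tilde\tau,\tilde u)=(\tau,u)$ in (1) and start on the two sides. At each step the states differ in their side or in their site.

For (ii), the common word determines $\tau,u,\tilde\tau,\tilde u$. Both legs start at the tail of $m(\tau)$, so they start on different sides. They therefore visit the distinct sites $\xi_0(\tau,u)$ and $\xi_1(\tau,u)$. By (2), these are also the two sites of the probe given by $(\tilde\tau,\tilde u)$. Property (U) shows that $\tilde\tau=\tau$ and that each leg keeps its side. ∎

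Both automata are strongly connected. Every state lies on a leg from Lemma 7(i), every arc has a probe, and every arc lies on a path from $\mathsf s$ to $\mathsf t$. So every state lies on a walk from $(\mathsf s,d)$ to $(\mathsf t,d)$ for some $d$. The return transitions connect all these walks.

### Step 5: Encoding with two node colors

Give the letters distinct binary names of a common length $\ell$, as small as possible. For a letter $\lambda$ named $\beta_1\cdots\beta_\ell$, put

$$\operatorname{code}(\lambda)=1110\;\beta_10\;\beta_20\cdots\beta_\ell0\;0.$$

Replace each state $\theta$ by a tree. Its nodes are the pairs $(\theta,\omega)$, where $\omega$ is a nonempty prefix of the code of a letter leaving $\theta$. The color of this node is the last bit of $\omega$. Tree edges extend $\omega$ by one bit, and the root is $(\theta,1)$. For each transition from $\theta$ to $\theta'$ with letter $\lambda$, add an edge from the leaf $(\theta,\operatorname{code}(\lambda))$ to the root $(\theta',1)$.

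This turns $A_a$ and $A_b$ into strongly connected graphs $G_a$ and $G_b$ with colors $0$ and $1$. Each internal tree node has at most two children, of different colors. Each leaf has one out-neighbor, except for the leaves for $\mathsf R$ in $G_b$, which have two. Thus all out-degrees are at most two, and $G_a$ is semi-unifilar.

The tree of $\xi^-$ is a path spelling $\operatorname{code}(\#)$. Let $e_\xi$ be its last edge, which joins two nodes of color $0$, and let $F$ consist of all the edges $e_\xi$. Their tails have out-degree one. Consequently $G_a$ remains semi-unifilar after any insertion on $F$.

### Step 6: The size of the graphs

There are at most $n\cdot2^{2b}\cdot B\cdot2^{2b}\le B2^{5b}$ tickets, so $\ell=O(b)$. A string $u^{(d)}$ has length at most $2r$ and at most $r$ unstarred positions. Each ticket therefore contributes $O(r2^r)$ transitions, and each transition contributes $O(b)$ nodes. For either graph and large $n$,

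$$N=O\!\left(b^2\,2^{(B+5)b}\right),\qquad\text{so}\qquad N\le2^{(B+6)b}.$$

Since $2^b=n^{O(1)}$, the construction takes deterministic polynomial time.

For large $n$ we also have $2bK\le2^{\varepsilon b/2}$, and hence $k_0\ge2^{(1-\varepsilon/2)Bb}$. The choice of $B$ gives

$$(1-\varepsilon/2)B-(1-\varepsilon)(B+6)=\varepsilon B/2-6+6\varepsilon\ge6\varepsilon.$$

It follows that

$$k_0\ge2^{6\varepsilon b}N^{1-\varepsilon}>N^{1-\varepsilon}+1. \tag{3}$$

### Step 7: The Yes case

Suppose that the instance has value $1$, and take the labeling by $\{0,1\}$ from Lemma 6. In either graph, insert a node of color $\iota$ on $e_\xi$ exactly when $\xi$ has label $1$. We show that any two cycles with the same coloring are then identical.

The color sequence of a cycle is a concatenation of codes, in which some copies of $\operatorname{code}(\#)$ have $\iota$ between their last two zeros. Whether $\iota$ is $0$, $1$, or new, the pattern $111$ begins exactly at the roots. The string between consecutive roots determines the letter, and its length shows whether an indicator is present.

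Two cycles with the same coloring thus give two periodic walks in the automaton that spell the same letters at the same times. At each letter $\#$, their sites have equal labels.

Suppose that these walks are in different states at some time. By determinism, they were in different states at all earlier times, back to the most recent return transition if there is one. There are two cases.

- *There is an earlier return transition.* Just after the most recent one, the walks occupy the two states of $\mathsf s$. By Lemma 7(ii), each successive pair of legs moves them along one arc of $D$ and keeps them apart. That arc is open, since the two sites have equal labels. As $D$ is acyclic, the walks must reach $\mathsf t$. This gives an open path, a contradiction.
- *There is no earlier return transition.* By periodicity there is none at any time. Apply Lemma 7(ii) repeatedly, starting from an earlier visit to junction states. This gives an infinite walk in $D$, again a contradiction.

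The two walks therefore have the same states and letters, so the cycles are identical. The modified graphs have neither separated nor intersecting cycles with the same coloring. Hence the modified $G_b$ is trackable and partly *a posteriori* observable. The modified $G_a$ is also semi-unifilar, so it is observable.

### Step 8: The No case

Suppose that the value is at most $(\log n)^{-5}$, and let $w$ be an insertion on $F$ with at most $N^{1-\varepsilon}$ types. Label each site $\xi$ by the string $w(e_\xi)$, using the empty string for sites that occur in no probe. By (3), this uses fewer than $k_0$ labels. Lemma 6 gives an open path.

For each arc of this path, choose a probe whose sites have equal labels, and concatenate the legs from Lemma 7(i). We obtain walks $W_d$ from $(\mathsf s,d)$ to $(\mathsf t,d)$, for $d=0,1$, that spell the same word and are in different states at every step. Whenever they cross edges of $F$, those edges carry the same inserted string. Their images in the modified graph therefore stay in step and emit the same colors. At each time they lie in the possibly subdivided trees of different states, and so at different nodes.

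Close each $W_d$ with the transition $(\mathsf t,d)\to(\mathsf s,d)$. Both transitions have the letter $\mathsf R$, so we obtain separated cycles with the same coloring. Neither modified graph is partly *a posteriori* observable.

In $A_b$, all four return transitions have the letter $\mathsf R$. Compare the cycle that repeats $W_0$ with the cycle that alternates $W_0$ and $W_1$. Their images have the same coloring. They coincide while both follow $W_0$, and differ while the second follows $W_1$. These are intersecting cycles, so the modified $G_b$ is not trackable.

Thus $(G_a,F)$ proves part (a) of Theorem 1, and $(G_b,F)$ proves part (b). ∎
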